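# Minimax Rates for Domain Adaptation Regression under the Neural Tangent Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain adaptation regression with infinitely wide distribution-informed neural networks, where the shift is measured by the maximum mean discrepancy (MMD) of the neural tangent kernel. Wu et al. (2022) introduced these networks and gave a generalization bound that is additive in the MMD. With discrepancy $\varepsilon$ and $m$ target labels, its remainder is at least of order $\min\{\varepsilon,m^{-1/2}\}$. We replace this bound by the minimax rate. For ReLU networks on the sphere with $n$ source labels, we show that a low-rank fine-tuning procedure has excess target error of order at most
$$n^{-1/2}+\min\{\varepsilon,\ \varepsilon^{2/3}m^{-1/3},\ m^{-1/2}\},$$
plus the approximation error, in every input dimension. The middle term can be polynomially smaller than what the labels of either domain achieve alone. Our general upper and lower bounds agree up to constants that do not depend on the dimension, the sample sizes, the discrepancy, the approximation error or the confidence level. The main step is a sharp bound, in terms of the MMD, on every positive eigenvalue of the covariance shift.

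## 1 Introduction

In domain adaptation regression, labels are plentiful in a source domain and scarce in the target domain. A generalization bound should say how much the source labels are worth, given an observable measure of the shift.

Wu et al. [1] proposed distribution-informed neural networks, whose output depends on the input and on a representation of its domain. They measured the shift by the MMD [2] of the neural tangent kernel (NTK) of the whole network. Their generalization theorem [1, Theorem 4.5] gives weights $\alpha$ and $1-\alpha$ to the two samples. It pays order $\alpha\varepsilon$ for a discrepancy $\varepsilon$, and at least order $(1-\alpha)m^{-1/2}$ for $m$ target labels. No weight therefore gives a better rate than using one sample alone. The recent general theory of Hanneke and Kpotufe [3] also yields the better of two single-domain rates for convex problems such as this one.

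We show that the MMD of the NTK supports faster rates. Existing discrepancy bounds control only the largest eigenvalue of the difference between the target and source covariance operators. The MMD forces the $j$-th eigenvalue to be $O(\varepsilon/\sqrt j)$. Thus the source error can be badly amplified in only a few directions, and the target labels can be spent on these. Correcting $j$ directions costs $j/m$, and balancing the two terms gives $\varepsilon^{2/3}m^{-1/3}$. In low dimension the eigenvalues decay faster, and we find their exact worst-case order.

Our contributions are the following.

- *Spectral inequality:* We bound all positive eigenvalues of the covariance shift by the MMD of the distribution-informed NTK. The input distributions are arbitrary and may have disjoint supports.
- *Generalization bound:* We give a learner whose high-probability error bound combines the MMD and the target sample size multiplicatively. It needs to know neither the MMD nor the approximation error.
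- *Optimality:* We prove a matching lower bound for all learners, uniformly in the dimension and with no logarithmic gap.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents and discusses the results, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation

Three lines of work are relevant.

(1) *Discrepancy bounds.* Bounds for a weighted combination of source and target errors are developed by Ben-David et al. [4]. For kernel regression, the discrepancy of Cortes and Mohri [5] is a multiple of the operator norm of the covariance shift. Viering et al. [6] compared it with the Hilbert–Schmidt and trace norms, and identified the former with the MMD of the *squared* kernel. Staib and Jegelka [7] obtained MMD bounds for Gaussian kernels from the norms of products of functions. We use both ideas. Our addition is a comparison of squared spectral tails of the NTK with the NTK itself, which gives the sharp bound on each eigenvalue.

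(2) *Minimax theory.* Ma et al. [8] found optimal rates for kernel regression under conditions on the density ratio. A small MMD does not imply that this ratio exists. Hanneke and Kpotufe [3] characterized the rates expressible through their moduli of transfer, which subsume many discrepancy bounds. We compare with their guarantee in Subsection 4.4.

(3) *Gains from combining domains.* Rates faster than both single-domain rates are known for Hölder regression under conditions on the input densities [9, 10], and when a known link relates the two regression functions [11]. Pretraining followed by fine-tuning has been analyzed for linear regression under covariate shift in [12]. To our knowledge, the minimax rate under a constraint on the MMD of the NTK has not been determined before.

### 2.2 Overparameterized Neural Networks

The NTK [13] describes infinitely wide networks. On the sphere, the ReLU NTK has the same reproducing kernel Hilbert space (RKHS) as the Laplace kernel [14, 15, 16]. We rely on the power series estimate of Chen and Xu [15], which does not involve the dimension. Optimal rates for gradient-trained deep networks without distribution shift are given in [17].

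## 3 Preliminaries

### 3.1 Notation and Neural Network Architecture

Inputs lie on the unit sphere $\mathcal X=\mathbb S^{d-1}$, $d\ge2$, and labels lie in $[-1,1]$. The joint distributions $\mathbb P^{\rm src},\mathbb P^{\rm tgt}$ have input marginals $P,Q$ and regression functions $g_{\rm src},g_{\rm tgt}$. The learner receives three independent i.i.d. samples: $n\ge1$ labeled source examples, $m\le n$ labeled target examples, and $u\ge1$ unlabeled target inputs. We allow $m=0$, with $a/0=\infty$ for $a>0$. Writing $\mathcal E_r$ for the mean squared error in domain $r$, the excess target error is
$$\operatorname{Exc}(f)=\mathcal E_{\rm tgt}(f)-\mathcal E_{\rm tgt}(g_{\rm tgt})=\|f-g_{\rm tgt}\|_Q^2 .$$

Let $\Theta$ be the NTK of the underlying network, $H$ its RKHS, and $\phi(x)=\Theta(x,\cdot)$. Each domain has an input-oriented distribution representation $\Phi^r:\mathcal X\to\mathbb R^p$, which is fixed before the samples are drawn. The distribution-informed NTK of [1] is
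$$\Theta_{DA}\big((x,r),(x',r')\big)=\Theta(x,x')\,\langle\Phi^r(x),\Phi^{r'}(x')\rangle .$$
Its feature map is $\psi^r(x)=\phi(x)\otimes\Phi^r(x)\in\mathcal H=H^p$, and the networks are $\tilde f_\theta(x,r)=\langle\theta,\psi^r(x)\rangle$. The ordinary network is the case $p=1$, $\Phi^r\equiv1$, which we call *plain*. Define
$$\mathrm{MMD}=\big\|\mathbb E_P\psi^{\rm src}-\mathbb E_Q\psi^{\rm tgt}\big\|,\qquad \Sigma_r=\mathbb E_{\mathbb P^r}[\psi^r\otimes\psi^r].$$
The approximation error is
$$\min_{\|\theta\|\le1}\ \|\tilde f_\theta(\cdot,{\rm src})-g_{\rm src}\|_P^2+\|\tilde f_\theta(\cdot,{\rm tgt})-g_{\rm tgt}\|_Q^2. \tag{1}$$
The minimum is attained, by weak compactness, at some $\theta^*$. Let $\mathscr P(\varepsilon,\eta)$ be the set of pairs $(\mathbb P^{\rm src},\mathbb P^{\rm tgt})$ with $\mathrm{MMD}\le\varepsilon$ and approximation error at most $\eta$.

### 3.2 The Additive Generalization Bound

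For losses bounded by $M_0$, the bound of [1, Theorem 4.5] reads
$$\mathcal E_{\rm tgt}(\tilde f)\le\alpha\hat{\mathcal E}_{\rm src}(\tilde f)+(1-\alpha)\hat{\mathcal E}_{\rm tgt}(\tilde f)+8\alpha M_0\,\mathrm{MMD}+\Omega. \tag{2}$$
Here $\Omega$ consists of two Rademacher complexities and a confidence term that is at least $(1-\alpha)M_0\sqrt{\log(1/\delta)/(2m)}$.

Some link between the labels of the two domains must be added to (2). Take the plain network and let $P=Q$ be a point mass, with label $0$ in the source and $1$ in the target. For $\tilde f=0$ the left side is $1$, while the right side tends to $1-\alpha$ as $n=m\to\infty$. The quantity (1) supplies this link. Our proofs do not use (2).

## 4 A Minimax Framework

### 4.1 Spectrum of the Distribution Shift

**Assumption 4.1.** We have $\Theta(x,x')=\sum_{i\ge0}a_i\langle x,x'\rangle^i$, where $A^{-1}\le(i+1)^{1+\nu}a_i\le A$ for some $A\ge1$ and $\nu>0$.

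**Lemma 4.2.** *The NTK of an $L$-layer fully connected ReLU network with bias scale $\beta$, parametrized as in [15], satisfies Assumption 4.1 with $\nu=1/2$ if $L\ge3$, or if $L=2$ and $\beta>0$. The constant $A$ depends only on $L$ and $\beta$.*

**Assumption 4.3.** There is a map $\Psi:\mathcal X\to\mathbb R^p$ with $\langle\Psi(x),\Phi^{\rm src}(x)\rangle=1$ for all $x$. Every coordinate of $\Phi^{\rm src}$, $\Phi^{\rm tgt}$ and $\Psi$ has $H$-norm at most $B$.

This holds for the plain network and for nonzero constant representations. The parametrization in [1, Section 4.2] gives $\Phi^r(x)=z_r+\langle w_r,x\rangle z_r'$, so that $p\le4$. An affine function $s+\langle w,x\rangle$ has squared $H$-norm at most $s^2/a_0+|w|^2/a_1$. Moreover, $\Psi$ can be taken constant whenever $z_{\rm src}$ and $z'_{\rm src}$ are linearly independent.

**The constants in $\lesssim,\gtrsim,\asymp$ depend only on $A,\nu,B,p$**, unless we say otherwise. Both assumptions are in force throughout. Put
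$$c(x)=\langle\Psi(x),\Phi^{\rm tgt}(x)\rangle,\qquad b=\max\{1,\sup_x c(x)\},\qquad \kappa=\max\{1,\sup_{x,r}\|\psi^r(x)\|\}.$$
Then $b,\kappa\lesssim1$.

The dimension enters through one explicit sequence. Let
$$D_l=\binom{l+d-1}{d-1}+\binom{l+d-2}{d-1},\qquad q_l=\frac{l(l+d-2)}{d-1}.$$
Here $D_l$ is the dimension of the space of polynomials of degree at most $l$ on $\mathcal X$. For $j\ge1$, let $\ell(j)$ be the integer $l\ge1$ with $D_{l-1}\le j<D_l$, and set
$$\tau(j)=q_{\ell(j)}^{-\nu},\qquad \omega(j)=\tau(j)/j. \tag{3}$$
For a compact self-adjoint operator $T$, let $\lambda_j(T)$ be its $j$-th largest positive eigenvalue, or $0$ if there is none.

**Theorem 4.4.** *For all $P,Q$ and all $j\ge1$,*
$$\lambda_j(\Sigma_{\rm tgt}-b\,\Sigma_{\rm src})\lesssim\min\Big\{\omega(j),\ \mathrm{MMD}\cdot\sqrt{\omega(j)}\Big\}.$$

**Remark.** The case $j=1$ gives the transfer step behind (2). Suppose that $|\Phi^r(x)|\equiv1$, that the approximation error is zero, and that the domains have the same Bayes error. Taking $\Psi=\Phi^{\rm src}$ gives $b=1$, and for every $\|\theta\|\le1$,
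$$\mathcal E_{\rm tgt}(\tilde f_\theta)-\mathcal E_{\rm src}(\tilde f_\theta)=\langle\theta-\theta^*,(\Sigma_{\rm tgt}-\Sigma_{\rm src})(\theta-\theta^*)\rangle\lesssim\mathrm{MMD}.$$
The faster rates below come from the other eigenvalues.

### 4.2 Training and Generalization

Fix $\delta\in(0,1/8]$ and set
$$\iota=\log\frac8\delta,\qquad \varrho_N=\frac{10\kappa^2(\iota+\log 16N)}{N},\qquad t_j=\varrho_u+\frac{j+\iota}{m}.$$
Let $\hat\Sigma_{\rm src}$ and $\hat\Sigma_{\rm tgt}$ be the empirical versions of $\Sigma_{\rm src}$ and $\Sigma_{\rm tgt}$, computed from the source inputs and the unlabeled target inputs.

**Algorithm 1 (low-rank fine-tuning).**

1. Let $\theta_1$ be the minimum-norm minimizer of the empirical source error over $\|\theta\|\le1$.
2. Form $\hat\Delta=\hat\Sigma_{\rm tgt}-3b\hat\Sigma_{\rm src}$. Let $k$ be the number of indices $j$ with $\lambda_j(\hat\Delta)>t_j$. If $k=0$, set $\hat v=0$ and go to step 5.
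3. Let $U$ be the span of the top $k$ eigenvectors of $\hat\Delta$. Put $G=3b\hat\Sigma_{\rm src}+t_{k+1}I$ and $V=G^{-1}U$.
4. Let $\hat v$ minimize $\hat{\mathcal E}_{\rm tgt}(\tilde f_{\theta_1+v})+t_k\|v\|^2$ over $v\in V$.
5. Output $\hat f$, the function $\tilde f_{\theta_1+\hat v}(\cdot,{\rm tgt})$ clipped to $[-1,1]$.

Every step takes place in the span of the observed features, so only the Gram matrix of $\Theta_{DA}$ is needed. The error is described by
$$\mathcal R(N,\varepsilon)=\max_{j\ge1}\ \min\Big\{\omega(j),\ \varepsilon\sqrt{\omega(j)},\ \frac{j+\iota}{N}\Big\}. \tag{4}$$

**Theorem 4.5.** *For every $\varepsilon,\eta\ge0$ and every pair in $\mathscr P(\varepsilon,\eta)$, with probability at least $1-\delta$,*
$$\operatorname{Exc}(\hat f)\lesssim\eta+\mathcal R(n,1)+\mathcal R(m,\varepsilon)+\min\{\varepsilon,\varrho_u\}.$$
*The last term can be omitted if $m=0$ or $u\ge m\log(2m)$.*

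The setting of [1] also has $u\gg m$. If there are no unlabeled inputs and $m\ge2$, one can set aside half of the labeled target inputs. This costs at most a factor $\log(2m)$ in the term $\mathcal R(m,\varepsilon)$.

### 4.3 Optimality

**Theorem 4.6.** *There is a constant $c_0>0$, depending only on $A,\nu,B,p$, with the following property. Let $\varepsilon,\eta\in[0,1]$, and suppose that $\sup_x|\Phi^{\rm tgt}(x)-\Phi^{\rm src}(x)|\le c_0\varepsilon$. For every learner, even one that is given $P$ and $Q$, there is a pair in $\mathscr P(\varepsilon,\eta)$ on which its output $f$ satisfies*
$$\operatorname{Exc}(f)\gtrsim\eta+\mathcal R(n,1)+\mathcal R(m,\varepsilon)$$
*with probability greater than $\delta$.*

The condition on the representations always holds for the plain network. For constant representations we have $\mathrm{MMD}\ge\sqrt{a_0}\,|\Phi^{\rm tgt}-\Phi^{\rm src}|$. There the condition is, up to the value of $c_0$, necessary for $\mathscr P(\varepsilon,\eta)$ to be nonempty.

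### 4.4 Discussion

In this subsection $\nu=1/2$, $\eta=0$, $m\ge1$ and $u\ge m\log(2m)$. We fix $\delta$ and let constants depend on it.

#### 4.4.1 Rates for ReLU Networks

**Corollary 4.7.** *Under the conditions of Theorem 4.6, the following hold.*

*(i) For fixed $d$, the minimax excess error is, up to constants that also depend on $d$,*
$$n^{-\frac{d}{2d-1}}+\min\Big\{\varepsilon,\ \ \varepsilon^{\frac{2d-2}{3d-2}}\,m^{-\frac{d}{3d-2}},\ \ m^{-\frac{d}{2d-1}}\Big\}.$$

*(ii) Uniformly in $d$, it is at most of order*
$$n^{-1/2}+\min\big\{\varepsilon,\ \varepsilon^{2/3}m^{-1/3},\ m^{-1/2}\big\}.$$
*It is of exactly this order when $n\le d^s$ for a fixed integer $s$, with constants that also depend on $s$.*

In case (ii), with a large source sample, there are three regimes. For $\varepsilon\le1/m$ the target labels do not improve the rate. For $\varepsilon\ge m^{-1/4}$ the source labels do not improve it. In between, both are needed. By comparison, (2) stops crediting the source at $\varepsilon\asymp m^{-1/2}$.

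#### 4.4.2 Comparison with Single-Domain Rates

The gain already appears on a single pair of marginals.

**Corollary 4.8.** *Take the plain network, $d>\lceil\sqrt m\rceil$ and $n\ge m^{4/3}$. There are marginals $P,Q$ with $\mathrm{MMD}\le m^{-1/2}$ for which every learner that uses only source labels, or only target labels, has worst-case excess error $\gtrsim m^{-1/2}$. On all pairs in $\mathscr P(m^{-1/2},0)$, Algorithm 1 has excess error $\lesssim m^{-2/3}$.*

For convex losses and classes, the guarantee of [3] is the smaller of a target-only rate and a transferred source-only rate. On these marginals it is therefore of order at least $m^{-1/2}$. Our result does not conflict with the lower bounds in [3], which concern classes defined by the moduli of transfer. The moduli record the worst direction of the shift, whereas the MMD also limits the number of bad directions.

#### 4.4.3 Limitations

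Like [1, Theorem 4.5], our results concern infinite width. The constants depend on the depth, the inputs are normalized, and the representations are fixed in advance. Theorem 4.5 is a guarantee for Algorithm 1. We do not claim it for the training objective of [1].

## 5 Conclusion

The MMD of the distribution-informed NTK controls the decay of the eigenvalues of the covariance shift. Fine-tuning in the few directions where that shift is large turns this control into a minimax optimal generalization bound. The bound improves polynomially on the additive one over a wide range of discrepancies.

## A Appendix

### A.1 Notation

For a positive operator $T$ we write $\|h\|_T^2=\langle h,Th\rangle$, and $T+\lambda$ means $T+\lambda I$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. We identify a dot-product kernel with a function of $t=\langle x,x'\rangle$. For a finite signed measure $\mu$, set
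$$\|\mu\|_*=\sup_{\|g\|_H\le1}\int g\,d\mu=\Big(\iint\Theta\,d\mu\,d\mu\Big)^{1/2}.$$
Put $T_J(t)=\sum_{i\ge J}a_it^i$, so that $T_J\preceq\Theta$ and $T_J(1)\asymp(J+1)^{-\nu}$.

We use standard facts on spherical harmonics [18]. Let $\mathcal G_l$ be the Gegenbauer polynomial of degree $l$ for $\mathbb S^{d-1}$, normalized by $\mathcal G_l(1)=1$. It is a positive semidefinite kernel, and an eigenfunction of the spherical Laplacian with eigenvalue $-(d-1)q_l$. Since $t^i$ is positive semidefinite,
$$t^i=\sum_{l\le i}\pi_i(l)\mathcal G_l(t),\qquad\pi_i(l)\ge0.$$
We set $\pi_i(l)=0$ for $l>i$. Then $\Theta=\sum_l\hat a_l\mathcal G_l$ with $\hat a_l=\sum_ia_i\pi_i(l)$. Harmonics of different degrees are orthogonal in $H$. Those of degree at least $l$ span a closed subspace $H_{\ge l}$ of codimension $D_{l-1}$, whose kernel is $\Theta_{\ge l}=\sum_{l'\ge l}\hat a_{l'}\mathcal G_{l'}$.

The sequences $\tau$ and $\omega$ are nonincreasing, with $\omega(1)=1$ and
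$$j^{-1-2\nu}\le\omega(j)\le j^{-1},\qquad\tau(2j)\ge9^{-\nu}\tau(j). \tag{5}$$
The first claim follows from $l\le q_l\le l^2$ and $\ell(j)\le j$. For the second, the dimensions of the harmonic spaces are nondecreasing, so $D_{2l+1}\ge2D_l$. Hence $\ell(2j)\le3\ell(j)$, and $q_{3l}\le9q_l$.

### A.2 Proof of Lemma 4.2

Let $\chi_0(t)=\frac12+\frac1\pi\arcsin t$ and $\chi_1(t)=\frac1\pi+\int_0^t\chi_0$. The kernel is $N_{L-1}$, where
$$N_0=t+\beta^2,\qquad N_k=\chi_1^{\circ k}+N_{k-1}\cdot\big(\chi_0\circ\chi_1^{\circ(k-1)}\big)+\beta^2 .$$
These functions do not depend on $d$. Chen and Xu [15] prove that the $i$-th Maclaurin coefficient of $N_k$ is $O(i^{-3/2})$.

For the lower bound, we compare series coefficient by coefficient. All coefficients are nonnegative, and the odd ones of $\chi_0$ are positive and of order $i^{-3/2}$. If $\beta>0$, then $N_1\ge(t+\beta^2)\chi_0$ gives the bound for every index. If $\beta=0$, then $N_1\ge\frac1\pi+t\chi_0$ gives it for even indices, and $N_2\ge N_1\cdot(\frac12+\frac t{2\pi})$ gives it for all indices. Finally, $N_k\ge N_{k-1}/2$. $\square$

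### A.3 Proof of Theorem 4.4

**Lemma A.1.** *There is $C\lesssim1$ such that $\Theta^2\preceq C\Theta$ and, for every $l\ge1$,*
$$\Theta_{\ge l}(1)\le Cq_l^{-\nu},\qquad\Theta_{\ge l}^2\preceq Cq_l^{-\nu}\,\Theta .$$
*The squares are pointwise.*

*Proof.* The coefficient of $t^i$ in $T_J^2$ is at most $2T_J(1)\max_{i/2\le i'\le i}a_{i'}\lesssim(J+1)^{-\nu}a_i$. Thus
$$T_J^2\preceq C(J+1)^{-\nu}\Theta. \tag{6}$$
The case $J=0$ is the first claim.

Next we compare $\Theta_{\ge l}$ with some $T_J$. The spherical Laplacian maps $t^i$ to $i(i-1)t^{i-2}-i(i+d-2)t^i$. Comparing coefficients of $\mathcal G_{l'}$ gives, for $i\ge2$,
$$\pi_{i-2}(l')=\Big(1-\frac{(d-1)(q_{l'}-i)}{i(i-1)}\Big)\pi_i(l').$$
Let $l'\ge l$ and $2\le i\le q_l/(2\nu+3)$. Then $q_{l'}-i\ge2(1+\nu)i$. By Bernoulli's inequality, the factor in parentheses is at most
$$1-\frac{2(1+\nu)}{i+1}\le\Big(\frac{i-1}{i+1}\Big)^{1+\nu}.$$
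So $w_i=(i+1)^{-1-\nu}\pi_i(l')$ satisfies $w_{i-2}\le w_i$ in this range.

Take the even integer $J=2\lfloor q_l/(8\nu+12)\rfloor$. Then $w_i\le w_{i+J}$ for $0\le i<J$, and hence
$$\hat a_{l'}\le A\sum_{i\ge0}w_i\le2A\sum_{i\ge J}w_i\le2A^2\sum_{i\ge J}a_i\pi_i(l').$$
This holds for all $l'\ge l$, so $\Theta_{\ge l}\preceq2A^2T_J$. Since $J+1\gtrsim q_l$, the bound on $\Theta_{\ge l}(1)$ follows. By the Schur product theorem, $0\preceq K\preceq K'$ implies $K^2\preceq K'^2$. Now (6) gives the last claim. $\square$

By the product theorem of [19], the product $gh$ of $g,h\in H$ has norm at most $\|g\|_H\|h\|_H$ in the RKHS of $\Theta^2$. With $\Theta^2\preceq C\Theta$, the inclusion theorem of [19] and duality give
$$\|gh\|_H\lesssim\|g\|_H\|h\|_H,\qquad\|g\mu\|_*\lesssim\|g\|_H\|\mu\|_*. \tag{7}$$
In particular, $\|c\|_H\lesssim1$.

*Proof of the theorem.* Fix $j$ and let $l=\ell(j)$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $(H_{\ge l})^p$, a subspace of codimension at most $pj$. By the min–max principle,
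$$\lambda_{pj+i}(T)\le\lambda_i(\Pi T\Pi) \tag{8}$$
for every compact self-adjoint $T$ and every $i\ge1$.

*Step 1: one covariance operator.* Let $\Sigma=\int\psi^r\otimes\psi^r\,d\mu$ for any probability measure $\mu$. Then $\operatorname{tr}(\Pi\Sigma\Pi)=\Theta_{\ge l}(1)\int|\Phi^r|^2d\mu\lesssim\tau(j)$. We obtain, for all $j$,
$$\sum_{i>pj}\lambda_i(\Sigma)\lesssim\tau(j),\qquad\lambda_j(\Sigma)\lesssim\omega(j). \tag{9}$$
The first bound follows from (8), and it implies $\lambda_{(p+1)j}(\Sigma)\lesssim\omega(j)$. Monotonicity and (5) extend this to all indices above $p$. For the remaining indices, use $\|\Sigma\|\le\kappa^2$. Since $\Sigma_{\rm tgt}-b\Sigma_{\rm src}\preceq\Sigma_{\rm tgt}$, this proves the bound $\omega(j)$ in the theorem.

*Step 2: the representations.* For $1\le i,k\le p$, define the signed measures
$$\mu_i=\Phi_i^{\rm tgt}Q-\Phi_i^{\rm src}P,\qquad\mu_{ik}=\Phi_i^{\rm tgt}\Phi_k^{\rm tgt}Q-c\,\Phi_i^{\rm src}\Phi_k^{\rm src}P.$$
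Then $\sum_i\|\mu_i\|_*^2=\mathrm{MMD}^2$ and $\sum_s\Psi_s\mu_s=cQ-P$. Expanding the right side verifies the identity
$$\mu_{ik}=\Phi_i^{\rm tgt}\mu_k+c\,\Phi_k^{\rm src}\mu_i-\Phi_i^{\rm tgt}\Phi_k^{\rm src}\sum_s\Psi_s\mu_s .$$
By (7), $\|\mu_{ik}\|_*\lesssim\mathrm{MMD}$.

*Step 3: the difference.* Let $\Delta=\Sigma_{\rm tgt}-\int c\,\psi^{\rm src}\otimes\psi^{\rm src}dP$. Then $\Sigma_{\rm tgt}-b\Sigma_{\rm src}\preceq\Delta$, and the $(i,k)$ block of $\Delta$ is $\int\phi\otimes\phi\,d\mu_{ik}$. Lemma A.1 gives
$$\|\Pi\Delta\Pi\|_{\rm HS}^2=\sum_{i,k}\iint\Theta_{\ge l}^2\,d\mu_{ik}\,d\mu_{ik}\lesssim\tau(j)\sum_{i,k}\|\mu_{ik}\|_*^2\lesssim\tau(j)\,\mathrm{MMD}^2 .$$
Hence, by (8),
$$\lambda_{(p+1)j}(\Delta)\le j^{-1/2}\|\Pi\Delta\Pi\|_{\rm HS}\lesssim\mathrm{MMD}\sqrt{\omega(j)}.$$
The same computation without $\Pi$ gives $\|\Delta\|_{\rm HS}\lesssim\mathrm{MMD}$, which covers the indices up to $p$. Monotonicity and (5) cover the rest. $\square$

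### A.4 Proof of Theorem 4.5

We start with two lemmas of a standard kind.

**Lemma A.2.** *Let $z_1,\dots,z_N$ be i.i.d. in a separable Hilbert space of dimension $D\le\infty$, with $\|z_i\|\le\kappa$. Let $\Sigma=\mathbb E[z_1\otimes z_1]$, and let $\hat\Sigma$ be its empirical version. If $\lambda\ge10\kappa^2(\iota+\log(16\min\{N,D\}))/N$, then with probability at least $1-e^{-\iota}$,*
$$\Sigma\preceq2\hat\Sigma+\lambda,\qquad\hat\Sigma\preceq(3\Sigma+\lambda)/2 .$$

*Proof.* We use [20, Theorem 7.7.1]. It states that independent centered Hermitian matrices with $\|X_i\|\le\ell$ and $\sum\mathbb EX_i^2\preceq W$ satisfy
$$\Pr\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+\ell t/3}\Big)\quad\text{for }t\ge\|W\|^{1/2}+\ell/3.$$
Take $X_i=N^{-1}(\Sigma+\lambda)^{-1/2}(z_i\otimes z_i-\Sigma)(\Sigma+\lambda)^{-1/2}$ and $\ell=\kappa^2/(\lambda N)\le1/50$. The total variance is at most $\ell\,\Sigma(\Sigma+\lambda)^{-1}$. Raising the top eigenvalue of this operator to $\ell$ gives $W$ with $\|W\|=\ell$ and
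$$\operatorname{tr}W/\|W\|\le\min\{D,1+\kappa^2/\lambda\}\le2\min\{N,D\}.$$
Applying the inequality to $\pm X_i$ with $t=1/2$ yields
$$\Pr\Big[\Big\|\sum X_i\Big\|>\tfrac12\Big]\le16\min\{N,D\}\,e^{-1/(10\ell)}\le e^{-\iota}.$$
If $D=\infty$, apply this argument to compressions onto increasing finite-dimensional subspaces and pass to the limit. Outside this event, $\pm(\hat\Sigma-\Sigma)\preceq(\Sigma+\lambda)/2$. $\square$

**Lemma A.3.** *Fix a domain $r$ with input marginal $\mu$, a closed subspace $V\subset\mathcal H$, a vector $\theta_0$ with $\|\theta_0\|\le1$, a vector $v\in V$, and $\lambda\ge\iota/N$. Draw $N$ labeled examples from domain $r$. Let $\hat E(v')$ be the empirical error of $\tilde f_{\theta_0+v'}$. Let $z_i$ be the projection of $\psi^r(x_i)$ onto $V$, and put $S=N^{-1}\sum z_i\otimes z_i$. With probability at least $1-2e^{-\iota}$, every $\hat v\in V$ with*
$$\hat E(\hat v)+\lambda\|\hat v\|^2\le\hat E(v)+\lambda(1+\|v\|^2)$$
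*satisfies*
$$\|\hat v-v\|_{S+\lambda}^2\lesssim\|\tilde f_{\theta_0+v}(\cdot,r)-g_r\|_\mu^2+\lambda(1+\|v\|^2)+\frac{\operatorname{tr}\big(S(S+\lambda)^{-1}\big)}N .$$

*Proof.* Put $\xi_i=y_i-g_r(x_i)$, $\zeta_i=g_r(x_i)-\tilde f_{\theta_0+v}(x_i,r)$ and $h=\hat v-v$. Then
$$\hat E(\hat v)-\hat E(v)=\|h\|_S^2-\frac2N\sum_i(\xi_i+\zeta_i)\langle h,z_i\rangle .$$
Let $Y=\|h\|_{S+\lambda}^2$, and let $\Gamma$ be the matrix with entries $N^{-1}\langle z_i,(S+\lambda)^{-1}z_k\rangle$. The hypothesis, the bound $\|h\|^2\le2\|\hat v\|^2+2\|v\|^2$ and Cauchy–Schwarz give
$$Y\le4\lambda(1+\|v\|^2)+4\sqrt{Y/N}\,\Big(|\zeta|+\sqrt{\xi^\top\Gamma\xi}\Big).$$
Thus $Y\lesssim\lambda(1+\|v\|^2)+(|\zeta|^2+\xi^\top\Gamma\xi)/N$.

We have $\zeta_i^2\le F:=(1+\kappa+\kappa\|v\|)^2$, so $\mathbb E\exp(\zeta_i^2/F)\le\exp(2\mathbb E\zeta_i^2/F)$. By Markov's inequality, $|\zeta|^2\le2N\mathbb E\zeta_1^2+F\iota$ with probability at least $1-e^{-\iota}$.

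Given the inputs, the $\xi_i$ are independent, centered and $1$-sub-Gaussian, by Hoeffding's lemma. Also $0\preceq\Gamma\preceq I$. The inequality of [21] gives, with probability at least $1-e^{-\iota}$,
$$\xi^\top\Gamma\xi\le\operatorname{tr}\Gamma+2\sqrt{\iota\operatorname{tr}\Gamma^2}+2\iota\|\Gamma\|\le2\operatorname{tr}\Gamma+3\iota .$$
Since $\operatorname{tr}\Gamma=\operatorname{tr}(S(S+\lambda)^{-1})$ and $\iota/N\le\lambda$, the claim follows. $\square$

*Proof of the theorem.* Clipping cannot increase the excess error, and it ensures $\operatorname{Exc}(\hat f)\le4$. If $\iota>n$, then $\mathcal R(n,1)=1$ and there is nothing to prove. So assume $\iota\le n$, which gives $\iota/n\le\mathcal R(n,1)$. We apply Lemma A.2 three times and Lemma A.3 twice, for a total failure probability of at most $7e^{-\iota}<\delta$.

*Step 1: the source fit.* Let $j_0$ be the smallest integer with $\omega(j_0)<j_0/n$. Then $j_0\ge2$ and $\mathcal R(n,1)\ge(j_0-1)/n\ge j_0/(2n)$. By (5), $j_0\ge n^{1/(2+2\nu)}\gtrsim\log16n$, so $\varrho_n\lesssim\mathcal R(n,1)$.

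Apply Lemma A.3 to the source sample with $V=\mathcal H$, $\theta_0=0$, $v=\theta^*$, $\hat v=\theta_1$ and $\lambda=\omega(j_0)+\iota/n$. By (9), the trace is at most $pj_0+C\tau(j_0)/\omega(j_0)\lesssim j_0$. Thus $h=\theta^*-\theta_1$ satisfies
$$\|h\|\le2,\qquad X:=\|h\|_{\hat\Sigma_{\rm src}}^2\lesssim\eta+\mathcal R(n,1). \tag{10}$$

*Step 2: the empirical shift.* By Lemma A.2,
$$\Sigma_{\rm src}\preceq2\hat\Sigma_{\rm src}+\varrho_n,\qquad\Sigma_{\rm tgt}\preceq2\hat\Sigma_{\rm tgt}+\varrho_u,\qquad\hat\Sigma_{\rm tgt}\preceq(3\Sigma_{\rm tgt}+\varrho_u)/2 . \tag{11}$$
Put $s_j=\lambda_j(\Sigma_{\rm tgt}-b\Sigma_{\rm src})+b\varrho_n$. The first and third inequalities and the min–max principle give
$$\lambda_j(\hat\Delta)\le(3s_j+\varrho_u)/2. \tag{12}$$

Suppose $m\ge1$, and define $U,G,V$ as in Algorithm 1 even when $k=0$. The $t_j$ increase, so $\lambda_j(\hat\Delta)>t_j$ holds exactly for $j\le k$. For $w\perp U$ we therefore have $\langle w,\hat\Delta w\rangle\le t_{k+1}\|w\|^2$, that is, $\|w\|_{\hat\Sigma_{\rm tgt}}^2\le\|w\|_G^2$. By (11) and $\varrho_u\le t_{k+1}$, this gives $\|w\|_{\Sigma_{\rm tgt}}^2\le3\|w\|_G^2$.

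The spaces $V$ and $U^\perp$ are orthogonal complements for the inner product $\langle\cdot,G\,\cdot\rangle$. Write $h=v+w$ accordingly. Since $\|v\|_G^2+\|w\|_G^2=\|h\|_G^2\le3bX+4t_{k+1}$, we get
$$\|w\|_{\Sigma_{\rm tgt}}^2+t_{k+1}\|v\|^2\lesssim X+t_{k+1}. \tag{13}$$

*Step 3: the case $k=0$.* Here $\operatorname{Exc}(\hat f)\le2\eta+2\|h\|_{\Sigma_{\rm tgt}}^2$. By (11), $\Sigma_{\rm tgt}\preceq2b\hat\Sigma_{\rm src}+s_1$. If $m\ge1$, we also have (13) with $w=h$. If $m=0$, then $t_1=\infty$. In both cases,
$$\operatorname{Exc}(\hat f)\lesssim\eta+X+\min\{s_1,t_1\}.$$

*Step 4: the case $k\ge1$.* Condition on the source sample and the unlabeled inputs. This fixes $\theta_1$, $k$, $V$ and $v$. Since $t_{k+1}\le2t_k$, (13) gives
$$\|\tilde f_{\theta_1+v}(\cdot,{\rm tgt})-g_{\rm tgt}\|_Q^2\le2\eta+2\|w\|_{\Sigma_{\rm tgt}}^2\lesssim\eta+X+t_k .$$
Apply Lemma A.3 to the labeled target sample with $\theta_0=\theta_1$ and $\lambda=t_k$. The trace is at most $k\le mt_k$, so by (13),
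$$\|\hat v-v\|_{S+t_k}^2\lesssim\eta+X+t_k.$$
Since $\log16k\le3k$, Lemma A.2 applies in $V$ with $\lambda=30\kappa^2t_k$. It shows that $\|\hat v-v\|_{\Sigma_{\rm tgt}}^2\lesssim\|\hat v-v\|_{S+t_k}^2$. Hence $\operatorname{Exc}(\hat f)\lesssim\eta+X+t_k$.

By (12), $t_k<\lambda_k(\hat\Delta)\le(3s_k+t_k)/2$, so $t_k\le3s_k$. Therefore
$$\operatorname{Exc}(\hat f)\lesssim\eta+X+\min\{s_k,t_k\}.$$

*Step 5: conclusion.* By Theorem 4.4, every $j$ satisfies
$$\min\{s_j,t_j\}\lesssim\varrho_n+\mathcal R(m,\varepsilon)+\min\{\varepsilon,\varrho_u\}.$$
Together with Step 1, this proves the bound.

For the last assertion, we may assume $\varepsilon\le2\kappa$, because $\mathrm{MMD}\le2\kappa$ and $\mathcal R$ is nondecreasing in $\varepsilon$. If $m=0$ or $u\ge m\log(2m)$, then $\varrho_u\lesssim(1+\iota)/m$. So $\min\{\varepsilon,\varrho_u\}\lesssim\min\{1,\varepsilon,(1+\iota)/m\}\le\mathcal R(m,\varepsilon)$. $\square$

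### A.5 Proof of Theorem 4.6

The first lemma builds two distributions that are close in MMD, although many functions vanish on one and are large on the other. Its second step uses the extreme-point argument familiar from discrepancy theory [22].

**Lemma A.4.** *For each $j\ge1$ there are finitely supported distributions $P_0,Q_0$ and a $j$-dimensional subspace $W\subset H$ with the following properties. We have $\|Q_0-P_0\|_*^2\lesssim\omega(j)$, and every $g\in W$ satisfies*
$$\|g\|_{P_0}=0,\qquad\|g\|_{Q_0}^2\gtrsim\omega(j)\|g\|_H^2 .$$

*Proof. Step 1: the points.* Let $M=8j$, $l=\ell(64M)$, $d'=d-1$ and $\mathsf B(a)=\binom{a+d'}{d'}$. There is an integer $1\le J\lesssim q_l$ with $\mathsf B(J)\ge\mathsf B(l)^2$. To see this, use $(a/k)^k\le\binom ak\le(ea/k)^k$ in two cases.

- If $d'\ge800l$, take $J=3l$. Then $\mathsf B(J)\ge(d'/(3l))^{3l}\ge(2ed'/l)^{2l}\ge\mathsf B(l)^2$.
- Otherwise take $J=\lceil e^2(l+d')^2/d'\rceil$, and note that $(l+d')^2/d'\le1602\,q_l$. Then $\mathsf B(J)\ge(J/d')^{d'}\ge(e(l+d')/d')^{2d'}\ge\mathsf B(l)^2$.

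For independent uniform points $x,x'$ on the sphere,
$$\mathbb E\langle x,x'\rangle^{2J}=\prod_{i=1}^J\Big(1+\frac{d'}{2i-1}\Big)^{-1}\le\prod_{i=1}^J\Big(1+\frac{d'}i\Big)^{-1/2}=\mathsf B(J)^{-1/2}\le\frac2{D_l}\le\frac1{32M}.$$
Draw $x_1,\dots,x_M$ independently and uniformly. Write the Gram matrix of $T_J/T_J(1)$ as $I+E$. Since $|T_J(t)|\le T_J(1)|t|^J$, we have $\mathbb E\|E\|_F^2\le M/32$.

Fix distinct points with $\|E\|_F^2\le M/32$. At most $M/8=j$ eigenvalues of $E$ are below $-1/2$. Let $K$ be the Gram matrix of $\Theta\succeq T_J$ at these points. Then at most $j$ eigenvalues of $K$ are below $\gamma_0:=T_J(1)/2$. By (5), $\gamma_0\gtrsim\tau(64M)\gtrsim\tau(j)$.

*Step 2: the weights.* Applying (9) to the plain network and the uniform distribution on these points gives $\lambda_j(K)\lesssim M\omega(j)\lesssim\tau(j)$. Let $F\subset\mathbb R^M$ consist of the vectors orthogonal to $(1,\dots,1)$ and to the top $j-1$ eigenvectors of $K$. Then $\dim F\ge7j$.

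Let $v$ be an extreme point of $F\cap[-1,1]^M$. It has at least $7j$ coordinates equal to $\pm1$. Otherwise some nonzero vector of $F$ would vanish on all such coordinates, and $v$ could be moved along it in both directions. Replacing $v$ by $-v$ if necessary, at least $3j$ coordinates equal $1$.

The positive and negative parts of $v$ have the same sum $Z\in[3j,8j]$. Put
$$Q_0=Z^{-1}\sum_i(v_i)_+\delta_{x_i},\qquad P_0=Z^{-1}\sum_i(v_i)_-\delta_{x_i}.$$
Then $\|Q_0-P_0\|_*^2=v^\top Kv/Z^2\le\lambda_j(K)M/Z^2\lesssim\omega(j)$.

*Step 3: the functions.* Consider vectors $y$ supported on $\{i:v_i=1\}$ and orthogonal to the eigenvectors of $K$ with eigenvalue below $\gamma_0$. They form a space of dimension at least $2j$. With $K^+$ the pseudoinverse, the function $g_y=\sum_i(K^+y)_i\phi(x_i)$ satisfies $g_y(x_i)=y_i$. It vanishes on the support of $P_0$, and
$$\|g_y\|_H^2=y^\top K^+y\le|y|^2/\gamma_0,\qquad\|g_y\|_{Q_0}^2=|y|^2/Z .$$
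Since $\gamma_0/Z\gtrsim\omega(j)$, any $j$-dimensional space of such functions will do. $\square$

From now on, take $c_0$ small enough that $c=1+\langle\Psi,\Phi^{\rm tgt}-\Phi^{\rm src}\rangle$ takes values in $[1/2,3/2]$ and $c_0\sqrt{\Theta(1)}\le1/2$. By the triangle inequality and (7), all $P,Q$ satisfy
$$\mathrm{MMD}\le C_1\|Q-P\|_*+\varepsilon/2 \tag{14}$$
for a constant $C_1\lesssim1$. The next lemma applies Assouad's method and the two-point method [23].

**Lemma A.5.** *Fix $P,Q$ and any sample sizes $n,m\ge0$. Let $W\subset H$ have dimension $j$. Suppose that, for some $\gamma>0$ and $N\ge0$, every $g\in W$ satisfies*
$$\|g\|_Q^2\ge\gamma\|g\|_H^2,\qquad n\|g\|_P^2+m\|g\|_Q^2\le N\|g\|_Q^2 .$$
*Then for every learner there are label distributions with approximation error zero for which $\operatorname{Exc}(f)\gtrsim\min\{\gamma,(j+\iota)/N\}$ with probability greater than $\delta$.*

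*Proof.* For $g\in W$, the parameter $\theta_g=g\Psi$ has norm $\lesssim\|g\|_H$, by (7). Its network equals $g$ on the source and $cg$ on the target. Choose a basis $g_1,\dots,g_j$ of $W$ such that the functions $cg_i$ are orthonormal in $L^2(Q)$.

We have $\|g\|_H^2\le4\|cg\|_Q^2/\gamma$. So there is $c_1\gtrsim1$ such that $\|cg\|_Q^2\le c_1\gamma$ implies $\|\theta_g\|\le1/(2\kappa)$. For such $g$, draw labels in $\{-1,1\}$ with conditional mean $\tilde f_{\theta_g}(x,r)\in[-1/2,1/2]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the laws of the data under two such functions satisfy
$$\mathrm{KL}\le\tfrac43\big(n\|g-g'\|_P^2+m\|c(g-g')\|_Q^2\big)\le12N\|c(g-g')\|_Q^2 .$$

First take $g=a\sum_i\sigma_ig_i$, with $\sigma\in\{\pm1\}^j$ and $a^2=\min\{c_1\gamma/j,\,1/(96N)\}$. Neighboring sign vectors have $\mathrm{KL}\le1/2$, so their total variation distance is at most $1/2$. Estimate $\sigma_i$ by the sign of $\langle f,cg_i\rangle_Q$. Averaged over $\sigma$, each estimate is wrong with probability at least $1/4$.

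Hence for some $\sigma$ the expected number of wrong signs is at least $j/4$. This number is at most $j$, so it is at least $j/8$ with probability at least $1/7>\delta$. On that event, Bessel's inequality gives $\operatorname{Exc}(f)\ge ja^2/8\gtrsim\min\{\gamma,j/N\}$.

Next take $g=\pm ag_1$, with $a^2=\min\{c_1\gamma,\,\iota/(336N)\}$. Then $\mathrm{KL}\le\iota/7$. By the Bretagnolle–Huber inequality, under one of the two hypotheses the sign is wrong with probability at least $e^{-\iota/7}/4$. This exceeds $\delta$ because $\delta\le1/8$. On that event, $\operatorname{Exc}(f)\ge a^2\gtrsim\min\{\gamma,\iota/N\}$.

The larger of the two bounds proves the lemma. $\square$

*Proof of the theorem.* It suffices to prove the bound for each of the three terms separately.

*The term $\mathcal R(m,\varepsilon)$.* We may assume $\varepsilon>0$. Let $j$ attain the maximum in (4), and take $P_0,Q_0,W$ from Lemma A.4. Set
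$$P=P_0,\qquad Q=(1-w)P_0+wQ_0,\qquad w=\min\Big\{1,\ \frac{c_2\,\varepsilon}{\sqrt{\omega(j)}}\Big\}.$$
For a small enough constant $c_2$, (14) gives $\mathrm{MMD}\le\varepsilon$. Lemma A.5 applies with $N=m$ and $\gamma\gtrsim w\,\omega(j)\gtrsim\min\{\omega(j),\varepsilon\sqrt{\omega(j)}\}$.

*The term $\mathcal R(n,1)$.* Apply Lemma A.4 at the index that attains $\mathcal R(n,1)$, and set $P=Q=Q_0$. By (14), $\mathrm{MMD}\le\varepsilon$. Lemma A.5 applies with $N=2n$ and $\gamma\gtrsim\omega(j)$.

*The term $\eta$.* Let $P=Q$ be uniform on $4n$ points, so that again $\mathrm{MMD}\le\varepsilon$. Give each point the noiseless label $\pm\sqrt{\eta/2}$ in both domains, with independent uniform signs. The choice $\theta=0$ shows that the approximation error is at most $\eta$. At least $2n$ labels are unobserved. With probability at least $1/2$, the learner has the wrong sign at half or more of these points, and then $\operatorname{Exc}(f)\ge\eta/8$. The same holds for some fixed choice of signs. $\square$

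For the plain network, the first construction and the min–max principle also show that Theorem 4.4 is sharp for every $j$, $d$ and $\varepsilon\le1$.

### A.6 Proof of Corollary 4.7

For fixed $\delta$ we may replace $j+\iota$ by $j$ in (4), and only indices $j\le N$ then matter. Suppose that $\omega(j)\asymp j^{-a}$ on this range. The increasing sequence $j/N$ meets $j^{-a}$ at $j\asymp N^{1/(a+1)}$. If $\varepsilon N\ge1$, it meets $\varepsilon j^{-a/2}$ at $j\asymp(\varepsilon N)^{2/(a+2)}$, and the earlier crossing determines the maximum. If $\varepsilon N<1$, the maximum is $\varepsilon$, attained at $j=1$. Hence
$$\mathcal R(N,\varepsilon)\asymp\min\big\{\varepsilon,\ \varepsilon^{2/(a+2)}N^{-a/(a+2)},\ N^{-a/(a+1)}\big\}.$$

For fixed $d$ we have $D_l\asymp l^{d-1}$ and $q_l\asymp l^2$. So $a=d/(d-1)$, which gives (i).

For (ii), the bound $\omega(j)\le1/j$ gives the upper bound with $a=1$. Moreover, $D_s\ge d^s/s!$ and $\tau(D_s-1)=q_s^{-1/2}\ge1/s$. By (5), $\tau(j)$ is bounded below for $j\le d^s$ by a constant depending only on $s$. So $\omega(j)\asymp1/j$ for $j\le n$, which gives the lower bound. $\square$

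### A.7 Proof of Corollary 4.8

Let $j=\lceil\sqrt m\rceil$, and let $P$ be uniform on the coordinate vectors $e_1,\dots,e_j$. Put $Q=(1-w)P+w\delta_{e_{j+1}}$ with $w=m^{-1/2}/(2\kappa)$. Then $\mathrm{MMD}\le2\kappa w=m^{-1/2}$. Recall that $\|\langle z,\cdot\rangle\|_H^2\le|z|^2/a_1$.

For a learner without target labels, apply Lemma A.5 to the span of $\langle e_{j+1},\cdot\rangle$, with $N=0$ and $\gamma=a_1w$. For a learner without source labels, apply it to the span of $\langle e_i,\cdot\rangle$, $i\le j$, with $N=m$ and $\gamma=a_1/(2j)$. Both lower bounds are of order $m^{-1/2}$.

The upper bound follows from Theorem 4.5 and the computation in Appendix A.6, with $\varepsilon=m^{-1/2}$ and $n^{-1/2}\le m^{-2/3}$. $\square$
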